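# A Short Proof of the Tyagi–Cevher Guarantee for Learning Ridge Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tyagi and Cevher proved a uniform error bound for learning a ridge function $f(x)=g(a^Tx)$ on a ball from random finite differences, using the matrix Dantzig selector. Here $a$ is any unit vector, $g$ is twice continuously differentiable, $\nabla f$ is not identically zero on the unit sphere, and the step size is small. We give a short proof of their theorem for the same estimator, with no loss in the error bound or the success probability. The matrix to be recovered has rank at most one, so its nuclear and operator norms agree. As a result, the triangle inequality can replace the low-rank recovery theorem and the singular value inequalities of earlier arguments. Beyond calculus and basic linear algebra, we use only two scalar tail bounds and the size of a net on a sphere.

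***Index Terms***— Ridge functions, point queries, matrix Dantzig selector, rank-one recovery

## 1. INTRODUCTION

Approximating a smooth function of $d$ variables from point values generally takes a number of queries exponential in $d$. Structural assumptions can remove this obstacle. A basic one is that $f$ varies in a single unknown direction:
$$f(x)=g(a^Tx),\qquad \|a\|_2=1. \tag{1}$$
All gradients of such a *ridge function* are multiples of $a$. One can therefore estimate $a$ from finite differences and then query $f$ along the estimated direction.

**Previous work:** Cohen et al. [3] and Fornasier, Schnass and Vybíral [4] studied this problem for compressible $a$. Tyagi and Cevher [1] treated arbitrary $a$ by recovering a rank-one matrix of gradients, and extended the method to several directions in [2]. The proof of their main result [1, Theorem 2] first invokes the restricted isometry property (RIP) at rank four and the recovery theorem of Candès and Plan [5]. It then uses optimality of the truncated singular value decomposition (SVD) and Weyl's inequality.

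Simpler analyses of nuclear norm minimization are known. Oymak et al. [6] reduce matrix recovery conditions to vector ones through a singular value inequality of Mirsky [7], a device still used in recent sharp results [8]. The closest argument to ours is that of Xia [9], who adapts an idea of Lounici [10]. Under a rank-two RIP, Xia bounds the operator norm of the error by a noise term plus a small multiple of its nuclear norm. That nuclear norm is then controlled by Mirsky's inequality and a restricted eigenvalue lemma.

**Our contribution:** We prove [1, Theorem 2], under its assumptions, without citing an RIP theorem, a recovery theorem or a matrix perturbation theorem. Like Lounici and Xia, we estimate the error in the dual norm. The simplification is to split the error along the SVD of the *estimate*. The one-line inequality (9) then controls both the nuclear norm of the error and the effect of truncating to rank one.

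The other ingredients are known. Inequality (9) is a relative of the usual cone inequality for $\ell_1$ minimization. The property of the measurements that we need is called the spectral-to-nuclear RIP in [11], where it is deduced from the rank-two RIP. We verify it directly, by the net argument commonly used for tensor norms [12]. The projection in Lemma 3 is the simplest case of a sine-theta argument [13]. The Taylor, Hoeffding and Lipschitz steps follow [1, 4].

**Organization:** Section 2 specifies the model, the samples and the three facts we cite. Section 3 contains the proof and checks the constants against those of [1]. Section 4 concludes.

## 2. PROBLEM SETUP AND ASSUMPTIONS

The setting is that of [1]. The function $f$ has the form (1) on the ball of radius $1+\bar\epsilon$ about the origin of $\mathbb R^d$, and $\|\cdot\|_\infty$ is the supremum over this ball. We assume that $g$ is $C^2$ with $|g'|,|g''|\le C_2$, and that
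$$\alpha:=\int_{\mathbb S^{d-1}}|g'(a^Tx)|^2\,d\mu(x)>0,$$
where $\mu$ is the uniform probability measure. For matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the operator, nuclear and Frobenius norms, and $\langle A,B\rangle=\operatorname{trace}(A^TB)$.

Draw points $\xi_1,\dots,\xi_{m_{\mathcal X}}$ from $\mu$. For $i\le m_\Phi$ and $j\le m_{\mathcal X}$, draw directions $\phi_{i,j}$ uniformly from $\{\pm m_\Phi^{-1/2}\}^d$. All draws are independent. The step size $\epsilon>0$ satisfies $\epsilon\sqrt{d/m_\Phi}\le\bar\epsilon$, so that all queries lie in the domain. The data are
$$y_i=\sum_{j=1}^{m_{\mathcal X}}\frac{f(\xi_j+\epsilon\phi_{i,j})-f(\xi_j)}{\epsilon},\qquad i=1,\dots,m_\Phi .$$

Let $\Phi_i$ be the $d\times m_{\mathcal X}$ matrix with columns $\phi_{i,j}$. Define the linear map $\Phi$ by $[\Phi(M)]_i=\langle\Phi_i,M\rangle$, and let $\Phi^*$ be its adjoint. The matrix with columns $\nabla f(\xi_j)$ is
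$$X=\sigma ab^T,\qquad \sigma^2=\sum_{j=1}^{m_{\mathcal X}}|g'(a^T\xi_j)|^2, \tag{2}$$
for some unit vector $b$. In particular, $\|X\|_*=\|X\|=\sigma$.

**Proposition 1** (as in [1])**.** *The remainder $z=y-\Phi(X)$ satisfies*
$$\|z\|_2\le\frac{C_2\,\epsilon\, d\,m_{\mathcal X}}{2\sqrt{m_\Phi}}.$$

*Proof.* By Taylor's theorem, each difference quotient differs from $\nabla f(\xi_j)^T\phi_{i,j}$ by at most $\frac12C_2\epsilon(a^T\phi_{i,j})^2\le C_2\epsilon d/(2m_\Phi)$. Each of the $m_\Phi$ entries of $z$ is a sum of $m_{\mathcal X}$ such errors. ∎

We use the following three standard facts.

**(F1) Random signs** [14]. For each *fixed* matrix $M$ and $0<t<1$,
$$\mathbb P\Big(\big|\|\Phi(M)\|_2^2-\|M\|_F^2\big|>t\|M\|_F^2\Big)\le 2e^{-m_\Phi(t^2/4-t^3/6)}.$$
This is the Johnson–Lindenstrauss tail bound for a single vector. It is also the starting point of [1].

**(F2) Hoeffding's inequality** [15]. If $Z_1,\dots,Z_n\in[0,L]$ are independent with mean $\alpha$, and $t>0$, then $\mathbb P\big(\sum_jZ_j<n(\alpha-t)\big)\le e^{-2nt^2/L^2}$.

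**(F3) Nets** [16, Lemma 5.2]. For $r>0$, the unit sphere of $\mathbb R^n$ contains a set of at most $(1+2/r)^n$ points such that every unit vector is within distance $r$ of one of them.

## 3. THE ANALYSIS

Fix $0<\delta<1$. The estimator of [1] begins with the matrix Dantzig selector
$$\hat X\in\arg\min\big\{\|M\|_*:\ \|\Phi^*(y-\Phi(M))\|\le\lambda\big\},\qquad 
\lambda=\frac{C_2\,\epsilon\, d\,m_{\mathcal X}}{2\sqrt{m_\Phi}}\sqrt{1+\delta}. \tag{3}$$
A minimizer exists because the feasible set is closed and contains every least squares solution. Let $\hat X^{(1)}=\hat\sigma\hat a\hat b^T$ be the leading term of an SVD of $\hat X$, with $\hat a,\hat b$ unit vectors. The estimate of $f$ is
$$\hat f(x)=\hat g(\hat a^Tx),\qquad \hat g(t)=f(t\hat a). \tag{4}$$
Our statements hold for every choice of minimizer and SVD.

Section 3.1 bounds the error of $\hat X^{(1)}$. Sections 3.2 and 3.3 transfer this bound to $\hat a$ and $\hat f$. The success probability in [1] involves two functions of $\delta$, whose values are given in [2, Section 3.3]:
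$$q(\delta)=\frac1{144}\Big(\delta^2-\frac{\delta^3}{9}\Big),\qquad u(\delta)=\log\frac{36\sqrt2}{\delta}. \tag{5}$$

### 3.1. Rank-one recovery with the Dantzig selector

Let $E=\Phi^*\Phi-\mathrm{Id}$. This map is self-adjoint, and
$$\langle E(M),M\rangle=\|\Phi(M)\|_2^2-\|M\|_F^2. \tag{6}$$

**Lemma 1.** *With probability at least $1-4\cdot7^{4(d+m_{\mathcal X})}e^{-m_\Phi q(\delta)}$,*
$$\|E(M)\|\le\frac\delta5\,\|M\|_*\qquad\text{for all } M\in\mathbb R^{d\times m_{\mathcal X}}. \tag{7}$$

*Proof.* Let $\eta$ be the maximum of the four-linear form $\langle E(v_1w_1^T),v_2w_2^T\rangle$ over unit vectors. Then $\|E(vw^T)\|\le\eta$ for all unit $v,w$, and the SVD of $M$ gives $\|E(M)\|\le\eta\|M\|_*$. It suffices to show that $\eta\le\delta/5$.

Take the nets (F3) with $r=1/24$ in $\mathbb R^d$ and $\mathbb R^{m_{\mathcal X}}$. Move the four vectors of a maximizer to their nearest net points, one at a time. By linearity, each move changes the form by at most $\eta/24$. Hence the form is at least $5\eta/6$ at some quadruple of net points.

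Now fix any quadruple of net points, and put $A=v_1w_1^T$ and $B=v_2w_2^T$. Apply (F1) to $A+B$ and $A-B$ with $t=\delta/6$, for which $t^2/4-t^3/6=q(\delta)$. By (6), outside an event of probability at most $4e^{-m_\Phi q(\delta)}$,
$$\begin{aligned}4\langle E(A),B\rangle&=\langle E(A+B),A+B\rangle-\langle E(A-B),A-B\rangle\\&\le t\big(\|A+B\|_F^2+\|A-B\|_F^2\big)=4t.\end{aligned}$$
There are at most $49^{2(d+m_{\mathcal X})}$ quadruples. A union bound gives $5\eta/6\le\delta/6$ with the stated probability. ∎

The next lemma is deterministic and contains the whole recovery argument.

**Lemma 2.** *If (7) holds, then $\|\hat X^{(1)}-X\|\le 4\lambda/(1-\delta)$.*

*Proof.* For unit $v,w$, (6) and (7) give $\|\Phi(vw^T)\|_2^2\le1+\delta$. By Proposition 1,
$$\|\Phi^*(z)\|=\max_{v,w}\,\langle z,\Phi(vw^T)\rangle\le\lambda,$$
so $X$ is feasible in (3). Put $H=\hat X-X$. Feasibility of both matrices and minimality of $\hat X$ give
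$$\|\Phi^*\Phi(H)\|\le2\lambda,\qquad \|\hat X\|_*\le\|X\|_*=\|X\|. \tag{8}$$

Write $H=D+T$, where $D=\hat X^{(1)}-X$ and $T=\hat X-\hat X^{(1)}$. The matrix $T$ carries all singular values of $\hat X$ except the first, so
$$\|T\|_*=\|\hat X\|_*-\|\hat X\|\le\|X\|-\|\hat X\|\le\|H\|. \tag{9}$$
Thus $\|D\|\le\|H\|+\|T\|\le2\|H\|$. Since $D$ has rank at most two, also $\|H\|_*\le2\|D\|+\|T\|_*\le5\|H\|$. Now (7) and (8) yield
$$\|H\|\le\|\Phi^*\Phi(H)\|+\|E(H)\|\le2\lambda+\delta\|H\|.$$
Therefore $\|D\|\le2\|H\|\le4\lambda/(1-\delta)$. ∎

### 3.2. Approximation of $a$

**Lemma 3.** *Let $0<\rho<1$. With probability at least*
$$1-\exp\Big(-\frac{2m_{\mathcal X}\alpha^2\rho^2}{C_2^4}\Big)-4\cdot7^{4(d+m_{\mathcal X})}e^{-m_\Phi q(\delta)}, \tag{10}$$
*we have*
$$\|a-\langle a,\hat a\rangle\hat a\|_2\le\frac{4\lambda}{(1-\delta)\sqrt{m_{\mathcal X}\alpha(1-\rho)}}.$$

*Proof.* Apply (F2) to the sum in (2), with $L=C_2^2$ and $t=\rho\alpha$. Together with Lemma 1, this shows that $\sigma^2\ge m_{\mathcal X}\alpha(1-\rho)$ and (7) both hold with probability at least (10). The orthogonal projection $P=I-\hat a\hat a^T$ annihilates $\hat X^{(1)}$, so Lemma 2 gives
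$$\sigma\|Pa\|_2=\|PX\|=\|P(X-\hat X^{(1)})\|\le\frac{4\lambda}{1-\delta}.$$
Divide by $\sigma$. ∎

### 3.3. Approximation of $f$

**Theorem 1 (Main approximation theorem).** *In the setting of Section 2, fix $0<\rho<1$, $0<\delta<1$, integers $m_{\mathcal X},m_\Phi\ge1$, and any $C_0\ge4/(1-\delta)^2$. Suppose that*
$$\epsilon<\frac1d\left(\frac{m_\Phi\,\alpha(1-\rho)}{C_0C_2^2\,m_{\mathcal X}(1+\delta)}\right)^{1/2},$$
*and put*
$$\tau^2=\frac{C_0C_2^2\,\epsilon^2d^2m_{\mathcal X}^2}{m_\Phi}(1+\delta).$$
*Then, with probability at least*
$$1-2\exp\Big(-\frac{2m_{\mathcal X}\alpha^2\rho^2}{C_2^4}\Big)-2\exp\Big(-m_\Phi q(\delta)+4(d+m_{\mathcal X}+1)u(\delta)\Big), \tag{11}$$
*the estimate (4) satisfies*
$$\begin{aligned}\|f-\hat f\|_\infty&\le C_2(1+\bar\epsilon)\,\frac{\tau}{\sqrt{m_{\mathcal X}\alpha(1-\rho)}}\\
&\le C_2(1+\bar\epsilon)\sqrt{1-\left(\frac{\sqrt{m_{\mathcal X}\alpha(1-\rho)}-\tau}{\sqrt{m_{\mathcal X}\alpha(1+\rho)}+\tau}\right)^2}.\end{aligned} \tag{12}$$

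*Proof.* Since $u(\delta)\ge\log7$, the probability (10) is at least (11). We work on the event of Lemma 3.

Put $s_\pm=\sqrt{m_{\mathcal X}\alpha(1\pm\rho)}$ and $\theta=\tau/s_-$. The hypothesis on $\epsilon$ says exactly that $\theta<1$. Moreover, $\tau=2\sqrt{C_0}\,\lambda\ge4\lambda/(1-\delta)$. Hence, for $\|x\|_2\le1+\bar\epsilon$,
$$|f(x)-\hat f(x)|=\big|g(a^Tx)-g(\langle a,\hat a\rangle\hat a^Tx)\big|\le C_2\|a-\langle a,\hat a\rangle\hat a\|_2\|x\|_2\le C_2(1+\bar\epsilon)\theta.$$
This is the first inequality in (12). The second follows from
$$0<\frac{s_--\tau}{s_++\tau}\le1-\theta\qquad\text{and}\qquad\theta^2+(1-\theta)^2\le1.\qquad∎$$

**Remark 1.** The probability (11) and the last bound in (12) are those of [1, Theorem 2]. That theorem also assumes $\delta<\sqrt2-1$ and $m_\Phi<m_{\mathcal X}d$, which we did not need. The first bound in (12) tends to zero with $\epsilon$, whereas the second does not for fixed $\rho$. A bound of the same order as the first, for small $\epsilon$, appears in [2].

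**Remark 2.** The condition $C_0\ge4/(1-\delta)^2$ loses nothing. In [1], $C_0$ is an unspecified constant taken from [5]. For rank-one $X$, it must satisfy $\|\hat X-X\|_F^2\le C_0\lambda^2$ whenever $\|\Phi^*(z)\|\le\lambda$ and the linear map $\Phi$ has rank-four isometry constant below $\delta$. Every such constant meets our condition.

To see this, take $\Phi$ with $\Phi^*\Phi=c\,\mathrm{Id}$, where $1-\delta<c<1$. Let $A$ have rank one and norm one. Put $X=\sigma A$ with $\sigma\ge2\lambda/c$, and $z=-(\lambda/c)\Phi(A)$. Then $\|\Phi^*(z)\|=\lambda$, and $(\sigma-2\lambda/c)A$ is feasible. Consequently
$$\|\hat X-X\|_F\ge\sigma-\|\hat X\|_*\ge2\lambda/c.$$
Letting $c$ decrease to $1-\delta$ proves the claim.

**Remark 3.** Fix $\rho$, $\delta$, $C_2$ and the failure probability. By (11), it suffices to take $m_{\mathcal X}=O(\alpha^{-2})$ and $m_\Phi=O(d+m_{\mathcal X})$. Computing $\hat a$ uses $m_{\mathcal X}(m_\Phi+1)$ queries. This is $O(d)$ when $\alpha$ is bounded below and $O(d^4)$ when $\alpha$ is of order $1/d$, as in [1].

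**Remark 4.** Table 1 compares the ingredients of the proofs. Xia's argument can itself be shortened at rank one, since Mirsky's inequality then gives $\|H\|_*\le2\|H\|$ and the restricted eigenvalue lemma becomes unnecessary. Even that version rests on Mirsky's theorem and on an RIP theorem. Inequality (9) needs only the triangle inequality, and it also bounds the truncation error. It gives the factor 5 in place of 2, which Lemma 1 absorbs without changing the exponent $q(\delta)$.

| Step | [1], using [5] | [1], using [9] instead | This paper |
|---|---|---|---|
| Control of $\Phi$ | Rank-four RIP theorem | Rank-two RIP theorem | Union bound over nets of spheres |
| Use of minimality | Decomposition of the error into low-rank blocks | Mirsky's inequality | Triangle inequality (9) |
| From $\hat X$ to $\hat a$ | Best rank-one approximation and Weyl's inequality | The same | (9) and one projection |

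**Table 1.** Tools used in three routes to a uniform bound for the estimator (4).

## 4. CONCLUSIONS

We have proved the main theorem of [1], with explicit constants, from one net argument and a few norm inequalities. The key point is that an estimate whose nuclear norm does not exceed that of a rank-one target has trailing singular values summing to at most its operator norm error. The proof is tailored to a single ridge direction. It does not replace the theory for general rank used in [2].
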